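# Noise and the Number of Tiers in an Optimal Large Contest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large contest with endogenous entry, in which project quality follows a Pareto law, entry costs are uniform, and performance is measured with small, totally positive noise of scale $\sigma$. Without noise, the optimal allocation rule is continuous. Whether noise turns it into a step function depends on how smooth the noise is. Suppose that the characteristic function of the noise decays like $\exp(-c|\xi|^\alpha)$, with $0<\alpha\le2$. If $\alpha>1/2$, the optimal rule is a lottery with finitely many tiers. Their number is asymptotic to an explicit constant times $\sigma^{-2\alpha/(2\alpha-1)}$, which gives $\sigma^{-4/3}$ for normal noise and $\sigma^{-2}$ for logistic noise. If $\alpha<1/2$, no rule with finitely many tiers is optimal.

## 1. Introduction

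Contest theory offers a natural language for research funding and university admissions. Many candidates compete for a fixed mass of prizes, and the designer sees only a noisy score. In practice, scores are often grouped into a few tiers. The British Academy draws lots among proposals above a quality bar for some of its grants. The Swiss National Science Foundation funds the top proposals and may draw lots at the margin.

Valvassori Bolgè (2026) provides a foundation for such rules. With observable effort and $n$ types of agents, he obtains an optimal rule with at most $n+1$ steps. With log-concave noise and identical agents, a single step maximizes aggregate effort under a condition on costs. Real applicant pools, however, combine noise with a continuum of abilities, and neither result applies to them. We therefore ask: *when are step rules still optimal, and how many steps do they have?*

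We answer this question in a model where agents respond to the rule by deciding whether to enter. The population is parametric, with Pareto quality and uniform entry costs. The noise is small and totally positive, a class that includes the normal, logistic and Gumbel distributions. Its smoothness is measured by an index $\alpha\in(0,2]$: the characteristic function decays like $\exp(-c|\xi|^\alpha)$.

The main result is a dichotomy at $\alpha=1/2$. Above this value, the optimal rule has finitely many steps, and we determine their number and location to leading order. Below it, no finite number of steps is optimal.

Three features deserve emphasis. First, the steps are created by the noise, since the noiseless optimum is continuous. Second, log-concavity does not decide the matter, since it holds on both sides of the dichotomy. Third, a typical optimal tier is much narrower than the measurement error. The designer gives different odds to candidates whose scores are statistically indistinguishable.

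Section 2 develops a comparison principle for the location of steps. Section 3 presents the contest without noise, and Section 4 states the main result. Section 5 concludes. Proofs are in the Appendix.

### Related Literature

Large contests are studied by Olszewski and Siegel (2016), Morgan, Tumlinson and Várdy (2022), and Azrieli and Chambers (2024). Our entry margin follows Adda and Ottaviani (2024), who award prizes to the best scores. As in Valvassori Bolgè (2026), we let the designer choose any monotone rule. For finite contests, Drugov and Ryvkin (2020) relate optimal prizes to the tails of the noise, and Letina, Liu and Netzer (2023) optimize over success functions.

Discrete solutions to continuous problems are familiar from Smith (1971) and Jung, Kim, Matějka and Sims (2019). Their arguments rely on analyticity, which fails here when $\alpha<1$.

The closest mathematical work concerns the Gaussian channel with an amplitude constraint. Abbott and Machta (2019) derived heuristically, from a slowly varying array of atoms, that the number of mass points of the optimal input grows with exponent $4/3$. Firdaus, Barletta and Dytso (2026) prove a lower bound of this order. Fan, Zou, Gao and Wang (2026) establish the exact counting law, using a Gaussian quadrature estimate and a Fourier identity; see also arXiv:2612.10235. Our normal case is the contest counterpart of that law. To our knowledge, the law for general $\alpha$ and the dichotomy at $1/2$ are new.

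Our tools come from total positivity and the Markov–Krein theory of moments (Karlin and Studden, 1966; Karlin, 1968). We use them in the spirit of the sliding method for elliptic equations (Berestycki and Nirenberg, 1991).

## 2. Potentials and Nodes

Let $K$ be the even probability density with Fourier transform $\hat K=e^{-\Gamma}$, where
$$\Gamma(\xi)=a_0^2\xi^2+\sum_{i\ge1}\log(1+a_i^2\xi^2),\qquad \sum_i a_i^2<\infty. \tag{1}$$
Assume that $a_0\neq0$ or that infinitely many $a_i$ are nonzero. Then $K$ is smooth and decays exponentially. Fix $\sigma>0$ so small that $K(s)e^{2\sigma|s|}$ is bounded.

The measures we convolve with $K$ have total variation $O(e^{\sigma|t|})$ on $[t,t+1]$. A *weight* is a positive continuous density of such a measure. A signed measure has $S$ *sign changes* if $S+1$ is the least number of intervals, possibly single points, that partition the line and on each of which it has constant sign.

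We use two classical results. The first combines the strict total positivity of $K(z-t)$ with the variation-diminishing property.

**Theorem 1** (Schoenberg and Whitney, 1953; Karlin, 1968, Ch. 5). *If $\mu\neq0$ has $S$ sign changes, then $K*\mu$ has at most $S$ zeros. If it has exactly $S$, then to the right of them it has the last sign of $\mu$.*

**Theorem 2** (Krein; Karlin and Studden, 1966, Ch. II). *Let $u_1,\dots,u_{2n}$ be continuous on a compact interval, and let every nontrivial linear combination have at most $2n-1$ zeros. Then every interior point of the cone $\{(\int u_i\,d\nu)_i:\nu\ge0\}$ is represented by a positive measure consisting of exactly $n$ atoms.*

Write $\mathcal A=\sigma^2/4-d^2/dz^2$.

**Definition 1.** Given a weight $v$, a *potential* of a positive measure $\nu$ is a solution $\Psi$ of
$$\mathcal A\Psi=K*(\nu-v).$$
A *list* with labels $[j_0,j_1]$ is a non-decreasing sequence $Z=(z_i)$, indexed by $2j_0-1\le i\le 2j_1+2$, in which no point occurs more than twice. A function *vanishes on* $Z$ if it is zero at each point of $Z$ and its derivative is zero at each repeated point.

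**Proposition 1.** *For every weight $v$ and list $Z$, exactly one positive measure $\nu_Z$ consisting of $n=j_1-j_0+1$ atoms has a potential vanishing on $Z$. Its atoms $\tau_{j_0}<\dots<\tau_{j_1}$, called the nodes of $Z$, have the following properties.*

*(a) Any other positive measure with a potential vanishing on $Z$ gives positive mass to each of the $n+1$ open intervals cut out by the nodes.*

*(b) Let $Z'$ have labels $[j_0',j_1']$, with $j_0\ge j_0'$ and $j_1\ge j_1'$. If $z_i\le z_i'$ for all common indices, then $\tau_j\le\tau_j'$ for all common labels. If $z_i<z_i'$ for some $i$, all these conclusions are strict.*

*(c) Replacing $v$ by a weight $\tilde v$ with $\tilde v/v$ strictly increasing moves every node weakly to the right.*

The nodes form a generalized Gaussian quadrature. Parts (a) and (c) are versions of the Markov–Stieltjes separation theorem and of Markov's monotonicity theorem.

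## 3. Large Contests with Complete Information

Each agent has a project of log-quality $x\in\mathbb R$ and a cost $s\in[0,1]$ of carrying it out. Types have density $e^{-x}\,dx\,ds$. Thus quality follows a Pareto law, and poor projects are in unlimited supply. A prize is worth $1$, and staying out yields $0$.

An agent who enters has performance $y=x+\sigma\varepsilon$, where $\varepsilon$ is independent noise. An *allocation rule* is a non-decreasing, right-continuous function $g:\mathbb R\to[0,1]$. An entrant wins with probability
$$P_g(x)=\mathbb E\,g(x+\sigma\varepsilon),$$
so she enters when $s\le P_g(x)$. Entrants therefore have density $P_g(x)e^{-x}$. Equivalently, each agent chooses a probability $e$ of completing her project at cost $e^2/2$.

A completed project is worth $u(x)=(e^{\gamma x}-1)/\gamma$ to the designer, where $\gamma\in[0,1)$ and $u(x)=x$ if $\gamma=0$. This is output net of a handling cost. Given a mass $k\in(0,1)$ of prizes, the designer solves
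$$\max_g\int u\,P_g\,e^{-x}dx\qquad\text{subject to}\qquad\int P_g^2\,e^{-x}dx=k. \tag{2}$$

For $\lambda>0$, let $P^\lambda=\min\{1,u_+/\lambda\}$. The integral $\int(P^\lambda)^2e^{-x}dx$ decreases strictly and continuously from $1$ to $0$. Let $\lambda_0$ be the value at which it equals $k$, and define $\ell>0$ by $u(\ell)=\lambda_0$.

**Proposition 2.** *If $\sigma=0$, the unique optimal rule is $P^{\lambda_0}$. It is continuous and rises strictly from $0$ to $1$ on $[0,\ell]$.*

*Proof.* This rule meets the budget, and it is the unique pointwise maximizer of $2uP-\lambda_0P^2$ over $P\in[0,1]$. ∎

## 4. Large Contests with Incomplete Information

**Assumption 1.** Up to an additive constant, $\varepsilon=a_0E_0+\sum_{i\ge1}a_i(E_i-1)$, with $\sum a_i^2<\infty$. The variables $E_i$ are independent, $E_0$ is standard normal, and the others are standard exponential.

By Schoenberg (1951), the nondegenerate laws of this form are exactly those with a totally positive density. They are all log-concave. The function $\Gamma(\xi)=-\log|\mathbb Ee^{i\xi\varepsilon}|^2$ is given by (1).

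**Assumption 2.** $\Gamma(\xi)\sim(A/\alpha)\,\xi^\alpha$ as $\xi\to\infty$, for some $A>0$ and $\alpha\in(0,2]$.

Every index occurs. Normal noise has $\alpha=2$, and any $\alpha<2$ is obtained from $a_0=0$ and $a_i=(-1)^ii^{-1/\alpha}$. For $\alpha>1/2$, define
$$p=\frac{2\alpha}{2\alpha-1},\qquad F(y)=\frac1{2\pi p}\left(\frac{2\pi(2\alpha-1)}{A^2}\right)^{p-1}y^p .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $k\in(0,1)$ and $\gamma\in[0,1)$. For all sufficiently small $\sigma>0$, problem (2) has a unique solution $g_\sigma$, with the following properties.*

*(i) If $\alpha>1/2$, then $g_\sigma$ rises from $0$ to $1$ in a finite number $N(\sigma)$ of steps. As $\sigma\to0$,*
$$N(\sigma)\sim2F(\ell/2)\,\sigma^{-p}.$$
*Moreover, for $0\le y'<y''\le\ell$, the number of steps located in $[y',y'']$ is asymptotic to*
$$\sigma^{-p}\int_{y'}^{y''}F'(\min\{y,\ell-y\})\,dy .$$

*(ii) If $\alpha<1/2$, then $g_\sigma$ is not a step function with finitely many steps.*

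The standard normal, logistic and Gumbel laws satisfy Assumption 1. For them, $e^{-\Gamma(\xi)}$ equals $e^{-\xi^2}$, $(\pi\xi/\sinh\pi\xi)^2$ and $\pi\xi/\sinh\pi\xi$, respectively. Hence $(\alpha,A)$ equals $(2,2)$, $(1,2\pi)$ and $(1,\pi)$.

**Corollary 1.** *In problem (2), the optimal number of steps has the following asymptotics as $\sigma\to0$.*

| Noise | $N(\sigma)$ |
|---|---|
| Normal | $\frac3{4\pi}\left(\frac{3\pi}2\right)^{1/3}\left(\frac{\ell}{2\sigma}\right)^{4/3}$ |
| Logistic | $\left(\frac{\ell}{4\pi\sigma}\right)^2$ |
| Gumbel | $\left(\frac{\ell}{2\pi\sigma}\right)^2$ |

In case (i), the designer rejects low scores, funds high scores, and runs a tiered lottery in between. The tiers are finest in the middle of the lottery range. Their average width is of order $\sigma^p$ with $p\ge4/3$, which is far below the noise level.

Here is an informal explanation. Measure scores in units of $\sigma$, and suppose that the steps have density $\omega(t)/2\pi$ near $t$. Their ripple passes through the noise twice, first into incentives and then into the designer's marginal value of a step. It is thereby damped by the factor $e^{-\Gamma(\omega)}$. If the density varies, the ripple is also displaced, by the phase
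$$\delta=\tfrac12\Gamma'(\omega)^2\omega'. \tag{3}$$
The optimality conditions require a displacement of half a period, that is, $|\delta|=\pi$. At distance $t$ from the edge of the lottery range, this gives
$$\int_0^{\omega}\Gamma'(\xi)^2d\xi\approx2\pi t .$$
If $\alpha>1/2$, the integral is unbounded and $\omega$ stays finite. If $\alpha<1/2$, the density explodes within a finite distance.

The proof does not assume that the optimal steps are regularly spaced. We construct regular test configurations, slide them until they touch the optimal one, and apply Proposition 1.

## 5. Conclusion

In the contest studied here, with small totally positive noise, finitely many tiers are optimal when the smoothness index exceeds $1/2$, and not when it falls below. Normal and logistic noise, often treated as interchangeable, lead to different growth rates for the number of tiers.

Several questions remain. The case $\alpha=1/2$ is not covered. We conjecture that the general criterion for finiteness is $\int_0^\infty\Gamma'(\xi)^2d\xi=\infty$. The Pareto and uniform specifications are used to obtain a linear convolution equation, and we make no claim for other populations or for effort that shifts performance. Finally, the theorem describes the exact optimum and does not measure the loss from using fewer tiers.

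## Appendix A. Proofs

### A.1. Proof of Proposition 1

Count a zero twice if the derivative also vanishes there.

**Lemma 1.** *Let $-\mathcal A\Delta=K*\mu$, where $\mu\ne0$ has $S$ sign changes. Then $\Delta$ has at most $S+2$ zeros. If it has exactly $S+2$, it changes sign precisely at its simple zeros, and to the right of all zeros it has the last sign of $\mu$.*

*Proof.* Put $\Delta_1=e^{\sigma z}(e^{-\sigma z/2}\Delta)'$, so that $\Delta_1'=e^{\sigma z/2}K*\mu$. If $\Delta$ has $m$ zeros, Rolle's theorem gives $m-1$ distinct zeros of $\Delta_1$. It then gives $m-2$ zeros of $K*\mu$ strictly between those. Theorem 1 yields $m\le S+2$.

In the case of equality, $K*\mu$ has no further zeros, so $\Delta''\neq0$ at every double zero. Integrating twice gives the sign on the right. ∎

**Step 1.** *Existence and uniqueness.*

Take $j_0=1$. For $i\le2n$, let $B_i$ be the hat function on $[z_i,z_{i+2}]$ that has peak $1$ at $z_{i+1}$ and solves $\mathcal AB_i=0$ between these points. It is one-sided if two of the points coincide.

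Choose the potential that vanishes on $(z_1,z_2)$. By integration by parts, it vanishes on $Z$ if and only if
$$\int (K*B_i)\,d\nu=\int(K*B_i)\,v\,dt,\qquad i=1,\dots,2n .$$
A nontrivial combination of the $B_i$ has at most $2n-1$ sign changes. So a nontrivial combination of the $K*B_i$ has at most $2n-1$ zeros, and if it is nonnegative, its integral against $v$ is positive.

By separation, the vector of right-hand sides is interior to the convex cone generated by the points $((K*B_i)(t))_i$. It is therefore interior to the cone generated by finitely many of them, and Theorem 2 gives existence. Two distinct solutions would differ by a measure with at most $2n-1$ sign changes, contradicting Lemma 1.

**Step 2.** *Part (a).*

By Lemma 1, $\nu-\nu_Z$ has at least $2n$ sign changes. Its negative part is carried by the $n$ nodes, so it has positive mass in all $n+1$ intervals.

**Step 3.** *Part (b).*

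Suppose first that $Z'$ is obtained by moving one point from $z$ to $z'>z$ without crossing another. Let $\Psi_Z$ and $\Psi_{Z'}$ be the potentials. By Lemma 1, they have no zeros outside their lists and are positive on the far right.

Let $m$ be the number of shared entries that are at least $z'$. On $(z,z')$, the potentials have signs $(-1)^m$ and $(-1)^{m+1}$. So $\Delta=\Psi_Z-\Psi_{Z'}$ has sign $(-1)^m$ there.

The function $\Delta$ vanishes at the $2n+1$ shared entries. A nonzero solution of $\mathcal A\Delta=0$ has at most one zero, so $\nu_{Z'}\ne\nu_Z$. By Lemma 1, $\nu_{Z'}-\nu_Z$ has exactly $2n-1$ sign changes and $\Delta$ has no other zeros. Hence $\Delta$ is positive on the far right. The atoms therefore alternate strictly and the last one belongs to $\nu_{Z'}$, which means that $\tau_j<\tau_j'$.

For two lists with the same labels, move the points one at a time, starting from the right. In general, first equalize the labels by adding pairs of points to $Z$ on the far left and to $Z'$ on the far right. By (a), this raises each $\tau_j$ and lowers each $\tau_j'$, so the conclusion follows.

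**Step 4.** *Part (c).*

Suppose that $\tilde\tau_j<t<\tau_j$, where $t$ is not a node for either weight. Put $c=\tilde v(t)/v(t)$ and consider
$$(\tilde\nu_Z-\tilde v)-c(\nu_Z-v).$$
To the left of $t$, this measure is positive except at $j-1$ or fewer points. To the right, it is negative except at $n-j$ or fewer points. It thus has at most $2n-1$ sign changes, contradicting Lemma 1. ∎

### A.2. Optimality Conditions

From now on, $L=1/\sigma$, and we set the additive constant in Assumption 1 to zero. Let $f$ be the density of $\varepsilon$. We take $K$ to be the density of the difference of two independent variables with density proportional to $e^{\sigma s/2}f(s)$. It has the form (1), with $a_i/(1-\sigma a_i/2)$ in place of $a_i$ for $i\ge1$.

We keep the letter $\Gamma$ for $-\log\hat K$. The change multiplies $\Gamma$ and $\Gamma'$ by $1+O(\sigma)$, uniformly on $(0,\infty)$. Since $\xi\Gamma'(\xi)$ is increasing, Assumption 2 gives $\Gamma'(\xi)\sim A\xi^{\alpha-1}$ as $\xi\to\infty$ and $\sigma\to0$. Also, $\xi\Gamma'\le2\Gamma$.

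Unless stated otherwise, the weight is $v(t)=e^{(\gamma-1/2)\sigma t}$. We only use that $|(\log v)'|\le\sigma/2$, a property preserved by reflection.

Call points $t_1<\dots<t_N$ *stationary* if some positive measure consisting of exactly these atoms has a potential $\Psi$ with $\Psi(t_j)=\Psi'(t_j)=0$ for all $j$.

**Lemma 2.** *For small $\sigma$, problem (2) has a unique solution $g_\sigma$. It is the distribution function of a probability measure on an interval $[y_0,y_1]$, where $y_0\to0$ and $y_1\to\ell$. The endpoints of its support also tend to $0$ and $\ell$. Moreover:*

*(a) If $g_\sigma$ consists of finitely many steps, located at $\sigma t_1,\dots,\sigma t_N$, then the $t_j$ are stationary, with $\Psi\ge0$.*

*(b) If every stationary set in $[Ly_0,Ly_1]$ has at most $\bar N$ points, then $g_\sigma$ is a step function with at most $\bar N$ steps.*

*Proof.* **Step 1.** *The Lagrangian.*

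For $\lambda>0$, define
$$\mathcal L(g)=\int(2uP_g-\lambda P_g^2)e^{-x}dx,\qquad S_g(y)=e^{-y}\,\mathbb E\big[e^{\sigma\varepsilon}(\lambda P_g-u)(y-\sigma\varepsilon)\big].$$
For rules with finite value, concavity gives
$$\mathcal L(\tilde g)\le\mathcal L(g)-2\int S_g\,(\tilde g-g)\,dy, \tag{4}$$
with equality to first order.

Let $y_0$ and $y_1$ be the points at which the increasing function $\mathbb E[e^{\sigma\varepsilon}u(y-\sigma\varepsilon)]/\mathbb Ee^{\sigma\varepsilon}$ equals $0$ and $\lambda$. For a non-constant rule, $S_g>0$ on $(-\infty,y_0]$ and $S_g<0$ on $[y_1,\infty)$. The inequalities are strict because the difference of two independent noise terms has full support.

By (4), any rule is improved by setting it to $0$ below $y_0$ and to $1$ from $y_1$ on, unless it already has this form. Weak compactness now gives a maximizer. It is unique because $\mathcal L$ is strictly concave in $P_g$ and $\hat f$ has no real zeros. It therefore depends continuously on $\lambda$.

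**Step 2.** *The multiplier.*

For every rule,
$$\int\big(2uP^\lambda-\lambda (P^\lambda)^2\big)e^{-x}dx-\mathcal L(g)\ \ge\ \lambda\int(P_g-P^\lambda)^2e^{-x}dx .$$
For $g=P^\lambda$, the left side tends to zero with $\sigma$, locally uniformly in $\lambda$. So the maximizer satisfies $P_g\to P^\lambda$ in $L^2(e^{-x}dx)$.

By the intermediate value theorem, the budget is met at some $\lambda_\sigma\to\lambda_0$. The corresponding maximizer is the unique solution of (2). The limits of $y_0$ and $y_1$ follow from their definition. The limits of the endpoints of the support follow because $0<P^{\lambda_0}<1$ on $(0,\ell)$.

**Step 3.** *The potential.*

Let $V(t)=(e^{\gamma\sigma t}/\mathbb Ee^{\gamma\sigma\varepsilon}-1)/\gamma$, or $V(t)=\sigma t$ if $\gamma=0$. Then $\mathbb EV(x+\varepsilon)=u(\sigma x)$. We also have
$$\int f(z-x)f(t-x)e^{-\sigma x}dx\ \propto\ e^{-\sigma(z+t)/2}K(z-t).$$
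With $G(t)=g(\sigma t)$, it follows that
$$S_g(\sigma z)\ \propto\ e^{-\sigma z/2}\,K*\big[e^{-\sigma t/2}(\lambda G-V)\big](z).$$

Suppose that $g$ has steps at $\sigma t_1,\dots,\sigma t_N$. Differentiating twice shows that a positive multiple of
$$e^{\sigma z/2}\int_z^{t_1}S_g(\sigma t)\,dt$$
is a potential of a positive multiple of $e^{-\sigma t/2}dG$. Here we use $e^{-\sigma t/2}V'\propto v$.

At the optimum, moving a little mass from a step to any other location cannot raise $\mathcal L$. So this potential is nonnegative and is zero at each $t_j$. This proves (a).

For (b), maximize $\mathcal L$ over probability measures on $[y_0,y_1]$ with at most $n$ atoms. The atoms of a maximizer are interior, by the signs of $S_g$ at $y_0$ and $y_1$. The first-order conditions for their positions and masses make them stationary after rescaling by $L$. So the maximum is the same for all $n\ge\bar N$. Finitely supported measures are weakly dense, and uniqueness gives (b). ∎

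**Lemma 3.** *In the situation of Lemma 2(a), choose $z_*$ with $\Psi(z_*)>0$. Let $Z^+$ be the list, with labels $[1,N]$, in which $t_1,\dots,t_N$ and $z_*$ each occur twice. Let $\tau_j^+$ be its nodes. Then there are no $i<j$ with $t_i<\tau_i^+$ and $\tau_j^+<t_j$.*

*Proof.* Suppose there are. Arrange the $t$'s and the nodes in increasing order. The running excess of $t$'s over nodes is positive at $t_i$, and is negative later, at $\tau_j^+$. So two nodes are adjacent.

Let $\nu$ be the measure with potential $\Psi$. It follows that $\nu_{Z^+}-\nu$ has at most $2N-2$ sign changes, and that its last sign is negative in the case of equality. The function $\Psi-\Psi_{Z^+}$ has double zeros at all the $t_j$. By Lemma 1, it is nonpositive everywhere. But it is positive at $z_*$. ∎

### A.3. Smoothing an Oscillation

Fix $\theta\in[4/5,1)$, with $\theta>\alpha$ if $\alpha<1$. Constants $c,C>0$ do not depend on $\sigma$.

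A function $X$ is *smooth at scale $d$* if $|X^{(j)}|\le C(Cj^{1/\theta}/d)^j$ for all $j\ge0$. Since $\theta<1$, cutoffs and partitions of unity of this kind exist (Hörmander, 1983, §§1.3–1.4). Fix an even cutoff $X_d$, smooth at scale $d$, that equals $1$ on $[-d/2,d/2]$ and vanishes outside $[-d,d]$.

**Lemma 4.** *The restrictions of $K$ to the two half-lines extend holomorphically to the sectors $|\operatorname{Im}s|\le|\operatorname{Re}s|/2$, where $|K(s)|\le Ce^{-c|s|}$. For every $d>0$, the tail $R_d=(1-X_d)K$ satisfies*
$$|\hat R_d(\xi)|\le C\exp\big(-cd-c(d|\xi|)^\theta\big)\qquad\text{for }|\operatorname{Im}\xi|\le c. \tag{5}$$

*Proof.* For $s>0$, write $K(s)=\frac1{2\pi}\int\hat K(\xi)e^{i\xi s}d\xi$. Move the contour to $\xi=x+i(c+|x|/2)$, with $c$ small. There $\operatorname{Re}\xi^2\ge x^2/2-2c^2$, so (1) gives $|\hat K(\xi)|\le Ce^{-\Gamma(x/\sqrt2)}$. In the right sector, $\operatorname{Im}(\xi s)\ge c\operatorname{Re}s$. This proves the first claim, since $K$ is even.

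Cauchy's estimates then give $|R_d^{(j)}(s)|\le C(Cj^{1/\theta}/d)^je^{-c|s|}$, and $R_d$ vanishes for $|s|\le d/2$. Integrating by parts $j$ times and optimizing over $j$ gives (5). ∎

Fix $\omega_0\in(0,1]$, and let $w(t)$ be either $e^{\sigma t}$ or $e^{-\sigma t}$. Consider a real-analytic phase $\varphi$ with frequency $\omega=\varphi'\ge\omega_0$, and define $\delta$ by (3). Let $d(t)>0$ be a constant or affine length scale.

Along a sequence with $\sigma\to0$, call a real point $z$ *regular* if the following hold, with $\omega$, $d$ and $\delta$ evaluated at $z$.

* **(R1)** $\sigma d\to0$ and $d'\to0$. On the disc $|t-z|\le4d$, the phase is holomorphic and $\varphi'(t)=\omega(1+o(1))$.
* **(R2)** $\omega d/\omega^{3\alpha/2}\to\infty$.
* **(R3)** $\delta$ is bounded.

Define
$$b_h(t)=\int_t^{t+id(t)}\frac{\sinh(\sigma(t-s)/2)}{\sigma/2}\,w(s)e^{ih\varphi(s)}ds,\qquad b^\circ=2\operatorname{Re}\sum_{h\ge1}b_h .$$
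Near a regular point, (R1) and $\omega d\to\infty$ give, uniformly in $h$,
$$b_h(t)=w(z)(h\omega)^{-2}e^{ih\varphi(t)}(1+o(1)),\qquad|t-z|\le2d. \tag{6}$$

Let $\tilde t_j$ solve $\varphi(\tilde t_j)=2\pi j$, and let $\nu^\circ$ put mass $2\pi w/\omega$ at each $\tilde t_j$. On an interval of regular points, differentiation and Poisson summation give
$$\mathcal Ab^\circ=\nu^\circ-w+\rho,\qquad|\rho|+|\rho'|\le Cw\,(1+\omega)e^{-\omega d/2}. \tag{7}$$
Here $\rho$ collects the terms coming from the upper limits of integration.

**Lemma 5.** *Let $z$ be regular, and put $W=w\,\omega^{-2}e^{-\Gamma(\omega)}$. Let $X$ be real and smooth at scale $d$, equal to $1$ on $[-cd,cd]$ and to $0$ outside $[-d,d]$. Then*
$$\frac1{2W(z)}\int X(s)K(s)\,b^\circ(z+s)\,ds=\cos\big(\varphi(z)-\delta(z)\big)+E,$$
*where $\limsup|E|<2/3$, and $E\to0$ if $\omega\to\infty$.*

*Proof.* Write
$$b_h(z+s)=w(z)(h\omega)^{-2}e^{ih\varphi(z)}e^{ih\omega s}q_h(s),\qquad I_h=\int XKe^{ih\omega s}q_h\,ds .$$
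Passing to subsequences, we may assume that $\omega$ is bounded or tends to infinity.

If $\omega$ is bounded, then $d\to\infty$, $\delta\to0$ and $q_h\to1$ locally uniformly. The $I_h$ are uniformly bounded, and $I_h=e^{-\Gamma(h\omega)}+o(1)$ for each $h$. Hence $\limsup|E|\le\sum_{h\ge2}h^{-2}<2/3$.

Now let $\omega\to\infty$. It suffices to prove that $e^{\Gamma(\omega)}I_1=e^{-i\delta}+o(1)$, and that $e^{\Gamma(\omega)}I_h=o(1)$ uniformly in $h\ge2$.

**Step 1.** *Local form.*

Put $n=\lceil3\Gamma(\omega)\rceil$ and $r=C_1n/\omega$, where $C_1$ is a large constant. Then $r\asymp\Gamma'(\omega)$. By (R2), we have $r=o(d)$ and $n^{1/\theta}=o(\omega d)$.

Cauchy's estimate gives $\varphi'''r^3=O(n^3/(\omega d)^2)=o(1)$ on $|t-z|\le r$. Therefore
$$q_1(s)=e^{i\varphi''(z)s^2/2}+o(1)\qquad\text{for }|s|\le r,$$
and $|q_h|\le C$ for $|s|\le r/h$. The Taylor coefficients of $q_h$ thus satisfy $|q_{h,j}|\le C(h/r)^j$. Let $T_h$ be its Taylor polynomial of degree $n-1$.

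**Step 2.** *Replacing $Xq_h$ by $T_h$ changes $I_h$ by $O(e^{-n})$, uniformly in $h$.*

Extend $X$ to the plane by
$$X(x+iy)=\sum_{j\le n}X^{(j)}(x)\frac{(iy)^j}{j!}.$$
For $y\ge0$, this extension is at most $Ce^{\omega y/4}$ in modulus. On the upper half of the disc $|s|\le2d$, (R1) gives $|e^{ih\omega s}q_h|\le2e^{-h\omega y/2}$.

Move both integrals to the rays $y=|x|/2$, using Lemma 4. Since $|\bar\partial X|\le|X^{(n+1)}(x)|y^n/n!$, the error in Stokes' formula is at most
$$C\big(Cn^{1/\theta}/(\omega d)\big)^{n+1}=O(e^{-n}).$$

On the part of the rays with $|s|\le r/(3h)$, we have $X=1$ and $|q_h-T_h|\le C3^{-n}$. On the rest, put $a=3h|s|/r\ge1$. Both integrands are then at most $C|K(s)|a^ne^{-cC_1na}$, with $c$ independent of $C_1$. For large $C_1$, this is at most $C|K(s)|e^{-n}$. Hence
$$I_h=\sum_{j<n}q_{h,j}(-i)^j\hat K^{(j)}(h\omega)+O(e^{-n}). \tag{8}$$

**Step 3.** *Higher harmonics.*

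Let $h\ge2$. On the disc $|\xi-h\omega|\le h\omega/10$, we have $\operatorname{Re}\xi^2\ge(3\omega/2)^2$, so $|\hat K|\le e^{-\Gamma(3\omega/2)}$. By Cauchy's estimate, the $j$th term of (8) is at most $C(10/C_1)^je^{-\Gamma(3\omega/2)}$. Since $\Gamma(3\omega/2)-\Gamma(\omega)\to\infty$, the claim for $h\ge2$ follows.

**Step 4.** *The first harmonic.*

On the disc $|\xi-\omega|\le\omega/10$, formula (1) gives $|\Gamma'(\xi)|\le2\Gamma'(\omega)$. Use Cauchy's estimate with radius $j\omega/(10n)$, together with $\omega\Gamma'(\omega)\le n$. The $j$th term of (8) is then at most $C(10e/C_1)^je^{-\Gamma(\omega)}$.

Near $\omega$ we also have $\Gamma''=O(\Gamma'(\omega)/\omega)$, and $\omega\Gamma'(\omega)\to\infty$. Therefore
$$\hat K\big(\omega+\zeta/\Gamma'(\omega)\big)/\hat K(\omega)\to e^{-\zeta}$$
locally uniformly in $\zeta\in\mathbb C$. So $\hat K^{(j)}(\omega)\sim(-\Gamma'(\omega))^je^{-\Gamma(\omega)}$ for each fixed $j$. Dominated convergence in (8) yields
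$$e^{\Gamma(\omega)}I_1=q_1\big(i\Gamma'(\omega)\big)+o(1)=e^{-i\delta}+o(1).\qquad∎$$

### A.4. Test Configurations

In this subsection $\alpha>1/2$. Put $M=L^{1/(2\alpha-1)}$, so that $ML=\sigma^{-p}$. Fix an integer $m\ge10/(2\alpha-1)$.

A *profile* is a function $\Omega=Q^{2m}$ on an interval $[0,\beta]$, where $Q$ is a real polynomial with $Q(0)=Q(\beta)=0$. Its *lag* is
$$D=\frac{A^2}{2(2\alpha-1)}\big(\Omega^{2\alpha-1}\big)' .$$
The lag is continuous, vanishes where $\Omega$ does, and depends continuously on $Q\in C^1$. The function $2\pi F'$ has lag identically equal to $\pi$.

Given $|t_0|\le L$, let $I=[t_0,t_0+\beta L]$. We regard $\Omega$ and $D$ as functions of $t$ through the argument $(t-t_0)/L$. Let $\varphi$ be any primitive of
$$\omega=\omega_0+M\Omega,$$
and let $\tilde t_{j_0},\dots,\tilde t_{j_1}$ be the points $\tilde t_j$ that lie in $I$.

**Lemma 6.** *Let $\omega_0$ be a sufficiently small constant. Fix a profile and $\eta\in(0,1)$. For small $\sigma$, uniformly in $t_0$ and in the choice of primitive, there are a weight $\tilde v$ and a list $\tilde Z$ whose nodes for that weight are $\tilde t_{j_0},\dots,\tilde t_{j_1}$, such that:*

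*(a) $\tilde v/v$ is strictly monotone, in whichever direction is prescribed;*

*(b) $|\varphi(\tilde z_i)-\pi i|\le C$ for all $i$;*

*(c) $\tilde t_j<\tilde z_{2j-1}$ if $D(\tilde t_j)\ge\pi+\eta$, and $\tilde t_j>\tilde z_{2j}$ if $D(\tilde t_j)\le\pi-\eta$.*

*Proof.* Call a function *negligible* if it and its derivative are $o(\sigma)w$, uniformly on $\mathbb R$. If $\tilde v-w$ is negligible, then $(\log\tilde v)'=\pm\sigma+o(\sigma)$, which gives (a).

**Step 1.** *Regularity.*

Let $d=L^{9/10}$, and let $I^+$ be $I$ enlarged by $L$ on each side. We have $M^{1/(2m)}\le L^{1/20}$. So $M^{1/(2m)}Q$ changes by $o(1)$ on discs of radius $4d$ centered in $I^+$, which gives (R1). Condition (R2) follows from $\omega^{3\alpha/2-1}\le CL^{2/3}$.

Next, $|\omega'|\le C\omega(M/\omega)^{1/(2m)}/L$. On $I^+$, this gives
$$|\delta|\le C(\omega/M)^{2\alpha-1-1/(2m)},\qquad|(\log W)'|\le CM^{1-\alpha}. \tag{9}$$
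Thus (R3) holds. Moreover, $\delta=D+o(1)$ uniformly: use (9) where $\Omega$ is small, and the asymptotics of $\Gamma'$ elsewhere.

Cauchy's estimates give $\delta'=O(\omega\Gamma'(\omega)^2/d^2)=o(\omega)$. Hence $\psi=\varphi-\delta$ is strictly increasing.

**Step 2.** *Keeping finitely many atoms.*

Let $\tilde\nu$ be the restriction of $\nu^\circ$ to $I$. Let $\chi$ be a smooth cutoff with bounded derivative, supported in $I^+$ and equal to $1$ within distance $L/2$ of $I$. Let $b$ solve
$$\mathcal Ab=\tilde\nu-w+\chi\rho$$
on $\mathbb R$ and agree with $b^\circ$ on $I^*=[\tilde t_{j_0-1},\tilde t_{j_1+1}]$. Then $|b|\le CL^2e^{\sigma|t|}$, and $\chi\rho$ is negligible by (7).

Within distance $2d$ of the ends of $I$, we have $\omega\sim\omega_0$. There, each deleted atom $\tilde t_j$ contributes $O(w\,|t-\tilde t_j|/\omega_0)$ to $b-b^\circ$, and only on its outer side. On $I^*$, the function $(X_dK)*(b-b^\circ)$ is therefore zero at distance more than $d$ from the ends, and is $O(\omega_0)W$ otherwise. The implied constant does not depend on $\omega_0$. Choose $\omega_0$ so that this error is at most $W/5$.

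**Step 3.** *Removing the tails of $K$.*

We construct a function $r$ with
$$|r|+|r'|\le Ce^{-cd-c|s|},\qquad|R_d-K*r|\le Ce^{-M^\alpha L^c-c|s|}. \tag{10}$$

If $\alpha<1$, set $\hat r=\hat R_de^{\Gamma}$. Then $K*r=R_d$, and the first bound follows from (5) and $\theta>\alpha$.

If $\alpha\ge1$, put $\Xi=L^{4/(5\alpha)}$. Set $\hat r=\hat R_de^\Gamma\Phi$, where $\Phi$ is the indicator of $[-\Xi,\Xi]$ convolved with a normal density of small fixed variance. For $|\operatorname{Re}\xi|\le2\Xi$, we have $\Gamma(|\xi|)=O(L^{4/5})=o(d)$. Beyond that range, the Gaussian decay of $\Phi$ dominates $e^\Gamma$. This gives the first bound.

The transform of $R_d-K*r$ is $\hat R_d(1-\Phi)$. By (5), the integral of its modulus is at most $C\exp(-c\min\{\Xi^2,(\Xi d)^\theta\})$. Both entries of the minimum exceed $M^\alpha=L^{\alpha/(2\alpha-1)}$ by a power of $L$. In all these estimates, the factor $e^{-c|s|}$ comes from inverting on the lines $\operatorname{Im}\xi=\pm c$.

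By (10), $r*\mathcal Ab$ is negligible. Since $W\ge e^{-CM^\alpha}$, we also have
$$K*(b-r*b)=(X_dK)*b+o(W)\qquad\text{on }I^*.$$

**Step 4.** *Raising the potential.*

Choose $c_1>0$ such that $|D|<1/4$ wherever $\Omega\le3c_1$. Choose $\kappa\in(\cos(\eta/2),1)$. Let $H=\{t\in I:\Omega\ge c_1\}$. Let $U$ be the convolution of $2\kappa W\mathbf 1_H$ with the normal density of standard deviation $\varsigma=M^{3\alpha/4-1}$.

Since $\varsigma M^{1-\alpha}\to0$, (9) shows that $0\le U/(2W)\le\kappa+o(1)$ on $I^*$. This ratio tends to $\kappa$ where $\Omega\ge2c_1$, and to $0$ where $\Omega\le c_1/2$.

We have $\mathcal AU=K*e_U$, where $e_U$ is the convolution of $2\kappa W\mathbf 1_H$ with the function whose transform is
$$(\sigma^2/4+\xi^2)\,e^{\Gamma(\xi)-\varsigma^2\xi^2/2}.$$
Splitting at $|\xi|=cM$, with $c$ arbitrarily small, shows that
$$\sup_{\xi\in\mathbb R}\big(\Gamma(\xi)-\varsigma^2\xi^2/4\big)=o(M^\alpha).$$
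Inversion on $\operatorname{Im}\xi=\pm2\sigma$ bounds that function and its derivative by $e^{o(M^\alpha)-2\sigma|s|}$. Since $W\le e^{-cM^\alpha}$ on $H$, the function $e_U$ is negligible.

**Step 5.** *The zeros.*

Set $\tilde\Psi=K*(b-r*b)+U$. By Steps 2–4, this is a potential of $\tilde\nu$ for a weight $\tilde v$ with $\tilde v-w$ negligible. By Lemma 5, on $I^*$,
$$\frac{\tilde\Psi}{2W}=\cos\psi+\frac U{2W}+\tilde E .$$
Here $|\tilde E|<4/5$ everywhere, and $\tilde E=o(1)$ where $\Omega\ge c_1/2$.

So $\tilde\Psi$ has sign $(-1)^i$ where $\psi=\pi i$. It is also positive at both ends of $I^*$, where $\delta=o(1)$. This gives zeros $\tilde z_i$ for $2j_0-1\le i\le2j_1+2$, and they satisfy (b). By Lemma 1 there are no others, and by Proposition 1 their nodes are the $\tilde t_j$.

If $\Omega(\tilde t_j)\ge3c_1$, the choice of $\kappa$ places $\psi(\tilde z_{2j-1})$ and $\psi(\tilde z_{2j})$ within $\eta/2$ of $(2j-1)\pi$. Since $\psi(\tilde t_j)=2\pi j-D(\tilde t_j)+o(1)$, part (c) follows.

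Otherwise $|\delta(\tilde t_j)|<1/2$. Then $\tilde\Psi(\tilde t_j)>0$, because $\cos(1/2)>4/5$, and so $\tilde t_j>\tilde z_{2j}$. ∎

### A.5. Proof of Theorem 3(i)

**Step 1.** *For fixed $\zeta\ge0$, any stationary set in $[Ly_0,Ly_1]$ has at most $(F(\zeta)+o(1))\sigma^{-p}$ points in $(-\infty,\zeta L]$.*

Fix a small $\epsilon>0$, and put $t_0=-\epsilon L$ and $\beta=\zeta+3\epsilon$. Take the $2m$th root of $(1+\epsilon)2\pi F'$ and cut it off smoothly outside $[\epsilon/2,\zeta+2\epsilon]$. Approximate the result in $C^1$ by a polynomial vanishing at $0$ and $\beta$. This gives a profile with $D\ge\pi+\eta$ on $[\epsilon/2,\zeta+2\epsilon]$, for some $\eta>0$, and with
$$\frac1{2\pi}\int_0^\beta\Omega\le(1+\epsilon)F(\beta)+\epsilon .$$

Let $J$ of the stationary points $t_1,\dots,t_N$ lie in $(-\infty,\zeta L]$. It suffices to rule out $J>\frac1{2\pi}\int_I\omega+2$. Suppose that this inequality holds, and choose the primitive $\varphi$ so that
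$$\max_{j\le J}\big(\varphi(t_j)-2\pi j\big)=0 .$$
Then $t_j\le\tilde t_j$ for $j\le J$, with equality at some $j^*\in[j_0,j_1]$. Since $\varphi(t_0)<2\pi$, we have $j_0\le1$ and $j_1+1\le J$.

We claim that $t_j<\tilde z_{2j-1}$ for $1\le j\le j_1+1$. If $\tilde t_j\le(\zeta+\epsilon)L$, this follows from Lemma 6(c). Otherwise, Lemma 6(b) gives $\tilde z_{2j-1}>\zeta L$.

Let $Z$ be the list, with labels $[1,N-1]$, in which each $t_j$ occurs twice. By Proposition 1(a), its nodes satisfy $t_j<\tau_j$. By Proposition 1(b) and (c), with $\tilde v/v$ increasing, they satisfy $\tau_j\le\tilde t_j$. At $j^*$ this is a contradiction.

Taking $\zeta=\ell+1$ and applying Lemma 2(b), we find that $g_\sigma$ is a step function with $N=O(\sigma^{-p})$ steps.

Let $\sigma t_1,\dots,\sigma t_N$ now denote the locations of these steps. Let $\mu$ be a weak limit, along a sequence $\sigma\to0$, of the measures with mass $\sigma^p$ at each of them. It is carried by $[0,\ell]$. Step 1 and its mirror image give
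$$\mu[0,\zeta]\le F(\zeta),\qquad\mu[\zeta,\ell]\le F(\ell-\zeta),\qquad0\le\zeta\le\ell. \tag{11}$$

**Step 2.** *For each $\zeta\in(0,\ell)$, at least one inequality in (11) is an equality.*

Choose $z_*\in[\zeta L,\zeta L+1]$ with $\Psi(z_*)>0$, which is possible by Lemma 1. Form $Z^+$ as in Lemma 3, and let $J$ be the number of $t_j$ below $z_*$.

Suppose that $\mu[0,\zeta]<F(\zeta)$. Then there are $\zeta'<\beta<\zeta$, a number $\eta>0$ and a profile such that
$$D\le\pi-\eta\ \text{ on }[0,\zeta'],\qquad\frac1{2\pi}\int_0^{\zeta'}\Omega>\mu[0,\zeta],\qquad\frac1{2\pi}\int_0^\beta\Omega>\mu[0,\ell].$$
To construct it, start from $(1-\epsilon)2\pi F'$. Flatten $\Omega^{2\alpha-1}$ near $0$, without increasing its slope, so that $\Omega^{1/(2m)}$ is $C^1$. Continue with a large bump on $(\zeta',\beta)$, and approximate as before.

Take $t_0=t_1$, which is $o(L)$ by Lemma 2. Choose $\varphi$ so that
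$$\min_{j\le J}\big(\varphi(t_j)-2\pi j\big)=0 .$$
Then $\tilde t_j\le t_j$ for $j\le J$, with equality at some $j^*\ge j_0$. Since $\varphi(t_0)\ge2\pi$, we have $j_0\ge1$ and $j_1\ge N$. For the same reason, $\tilde t_j<t_0+\zeta'L$ for $j\le J$.

Lemma 6(c) now gives $\tilde z_{2j}<t_j$ for $j_0\le j\le J$. In addition, all of $\tilde Z$ lies below $z_*$. So $\tilde Z$ lies strictly below $Z^+$ at all common indices. By Proposition 1(b) and (c), with $\tilde v/v$ decreasing,
$$t_{j^*}=\tilde t_{j^*}<\tau^+_{j^*}.$$

If also $\mu[\zeta,\ell]<F(\ell-\zeta)$, the mirror argument gives an index $j>J$ with $\tau_j^+<t_j$. This contradicts Lemma 3.

**Step 3.** *Identifying the limit.*

Let $\zeta^*$ be the supremum of those $\zeta\in[0,\ell]$ for which $\mu[0,y]=F(y)$ for all $y\in[0,\zeta]$. By (11), we have $\mu[0,\zeta^*]=F(\zeta^*)$.

If $\zeta^*<\ell$, Step 2 gives points $y\downarrow\zeta^*$ with $\mu[y,\ell]=F(\ell-y)$. In all cases, therefore,
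$$\mu[0,\ell]=F(\zeta^*)+F(\ell-\zeta^*).$$
By (11), this is at most $2F(\ell/2)$. Strict convexity of $F$ forces $\zeta^*=\ell/2$.

The mirror argument determines $\mu$ on $[\ell/2,\ell]$. Thus every limit has density $F'(\min\{y,\ell-y\})$. ∎

### A.6. Proof of Theorem 3(ii)

Let $\alpha<1/2$. Suppose that, along a sequence $\sigma\to0$, the optimal rule consists of finitely many steps, located at $\sigma t_1,\dots,\sigma t_N$. We construct a test configuration with infinitely many atoms in a bounded interval.

**Step 1.** *The phase.*

Put $t_0=t_1$ and $T=t_0+\ell L/4$. Fix an even integer $q\ge\max\{4,1/(1-2\alpha)\}$. For $t<T$, set
$$\omega(t)=\omega_0+\Big(\frac{t-t_0}{T-t}\Big)^q,\qquad d(t)=L^{-1/10}(T-t).$$

On $[t_0-L,T)$, write $a=(T-t)/L$. Then $\omega\asymp a^{-q}$ and $d=aL^{9/10}$. Conditions (R1) and (R2) hold uniformly, and
$$|\delta|\le Ca^{q(1-2\alpha)-1}/L\to0 .$$
So all these points are regular. Choose the primitive $\varphi$ so that
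$$\min_{j:\,t_j<T}\big(\varphi(t_j)-2\pi j\big)=0 .$$

Let $\tilde\nu$ equal $\nu^\circ$ on $[t_0,T)$, have density $w$ on $[T,\infty)$, and vanish below $t_0$. Take $w(t)=e^{-\sigma t}$. The atoms of $\tilde\nu$ are $\tilde t_{j_0}<\tilde t_{j_0+1}<\cdots$, with $j_0\ge1$.

Define $b$ on $(-\infty,T)$ as in Step 2 of Lemma 6, truncating only on the left. Put $b=\rho=0$ on $[T,\infty)$. Near $T$, we have $b=O(\omega^{-2})$, and $b''$ is bounded between atoms, so $b'=O(\omega^{-1})$. Hence $\mathcal Ab=\tilde\nu-w+\chi\rho$ holds across $T$ as well. By (7), $\chi\rho$ is negligible.

**Step 2.** *Removing the tails of $K$ at every scale.*

Take a partition of unity $(\chi_n)_{n\ge0}$ on $(-\infty,T)$, with $\chi_n$ smooth at scale $2^{-n}L$. Choose it so that the ratio $(T-t)/(T-t_0)$ is at least $1/4$ on the support of $\chi_0$, and lies in $[2^{-n-2},2^{-n}]$ on the support of $\chi_n$ for $n\ge1$.

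Put $d_n=2^{-n-4}L^{-1/10}(T-t_0)$, and define
$$\tilde\Psi=\sum_{n\ge0}(X_{d_n}K)*(\chi_nb).$$
Let $\hat r_n=\hat R_{d_n}e^\Gamma$ and $e_n=r_n*(\chi_nb)$. The $n$th term of the sum equals $K*(\chi_nb-e_n)$. The function $\mathcal Ae_0$ is negligible, as in Step 3 of Lemma 6.

For $n\ge1$, let $\omega_n$ be the least frequency on the support of $\chi_n$. Consider $|\operatorname{Im}\xi|\le2\sigma$. There are two ranges.

* Let $|\operatorname{Re}\xi|\le\omega_n/4$. Extend $\chi_n$ as in Step 2 of Lemma 5, to order $\lfloor c(\omega_nd_n)^\theta\rfloor$. Shift the terms $b_h$ up by $d_n$, and their conjugates down. The same Stokes estimate gives
$$|\widehat{\chi_nb}(\xi)|\le CL\exp\big(-c(\omega_nd_n)^\theta\big).$$
In this range $|\hat r_n|\le Ce^{\Gamma(\omega_n)}$, and $\Gamma(\omega_n)=o((\omega_nd_n)^\theta)$ by (R2).

* Let $|\operatorname{Re}\xi|\ge\omega_n/4$. Then $\Gamma(|\xi|)=o((|\xi|d_n)^\theta)$, by (R2) and $\theta>\alpha$. So (5) gives $|\hat r_n|\le C\exp(-c(|\xi|d_n)^\theta)$, while $|\widehat{\chi_nb}|\le CL$.

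We have $\omega_nd_n\ge c\,8^nL^{9/10}$, so polynomial factors in $L$ and $2^n$ are absorbed by these exponentials. Fourier inversion bounds $e_n$ and its first three derivatives by
$$C\exp\big(-c(\omega_nd_n)^\theta-2\sigma|t|\big).$$
Hence $\sum_n\mathcal Ae_n$ is negligible. Thus $\tilde\Psi$ is a potential of $\tilde\nu$ for a weight $\tilde v$ with $\tilde v/v$ strictly decreasing.

**Step 3.** *The comparison.*

For $z\in[\tilde t_{j_0-1},T)$, we have $\tilde\Psi(z)=\int X(s)K(s)b(z+s)\,ds$, where
$$X(s)=\sum_nX_{d_n}(s)\chi_n(z+s).$$
Boundedly many terms are nonzero, and each has $cd(z)\le d_n\le d(z)$. So $X$ satisfies the hypotheses of Lemma 5. Replacing $b$ by $b^\circ$ changes the integral by at most $W/5$, as before.

Since $\delta\to0$, the function $\tilde\Psi$ has sign $(-1)^i$ where $\varphi=\pi i$, for all $i\ge2j_0-2$. It therefore has zeros $\tilde z_i<T$, for $i\ge2j_0-1$, with $\tilde z_{2j}<\tilde t_j$.

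Let $\tilde Z$ be the list of these zeros with labels $[j_0,N]$. By Proposition 1(a), its node with label $j$ for the weight $\tilde v$ exceeds $\tilde t_j$. By Proposition 1(c), the same holds for the weight $v$.

Choose $z_*\in[\ell L/2,\ell L/2+1]$ with $\Psi(z_*)>0$, and form $Z^+$. We have $T<z_*$, and $\tilde t_j\le t_j$ by the choice of $\varphi$. So $\tilde Z$ lies strictly below $Z^+$ at all common indices. At an index $i$ with $t_i=\tilde t_i$, Proposition 1(b) gives $t_i<\tau_i^+$, and this $t_i$ lies below $z_*$.

The mirror construction, started at $t_N$, gives an index $j$ with $t_j>z_*$ and $\tau_j^+<t_j$. This contradicts Lemma 3. ∎
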